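\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\tr}[1]{\text{Tr}\left(#1\right)}
\newcommand{\trr}[1]{\text{Tr}^2\left(#1\right)}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\EE}[1]{{\mathbb E}\left(#1\right)}

\begin{document}

\title{A least-squares proof that fidelity is a sub-martingale
for discrete-time quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rouchon proved that, in finite dimension and discrete time, the fidelity
between a quantum trajectory and its filter is a sub-martingale. We give a
short proof of this theorem, for mixed states and for coarse-grained as well
as perfect detection. One minus the fidelity is the minimum of a squared
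error between two matrices. The Kraus operators share this error among the
outcomes without changing its total, and minimizing again for each outcome
can only lower it. The proof starts from the definition of fidelity and uses
only elementary linear algebra.
\end{abstract}

\section{Introduction}

A quantum filter~\cite{belavkin} estimates the state of a monitored system
from an initial guess and the measurement record. One would like to know that
a wrong guess does not get worse with time. For pure states in continuous
time, Di\'osi et al.~\cite{diosi} showed that the fidelity $F$ between the
estimate and the true state does not decrease on average.
Rouchon~\cite{rouchon} obtained this property in discrete time for arbitrary
mixed states and Kraus maps. His theorem has since been applied to detection
errors~\cite{somaraju} and carried over to continuous time~\cite{amr,apr}.
See~\cite{abbp} for recent convergence results and~\cite{review} for a survey.

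The proof in~\cite{rouchon} purifies both states by Uhlmann's theorem,
dilates the Kraus map to a unitary operator, and estimates overlaps in a
triple tensor product by a projection argument and the Cauchy--Schwarz
inequality. The shortest alternative that we know deduces the theorem from the
monotonicity of fidelity under Kraus maps (see section~\ref{sec:conclusion}).
That monotonicity is itself a special case of the coarse-grained theorem, and
it has to be proved first.

This note works with $1-F$, written as the minimum of a squared Frobenius
norm $\|A-B\|^2$. Here $AA^\dag$ is the true state and $BB^\dag$ is
\emph{any non-negative multiple} of the estimate. Since the multiple is free,
the normalization of the filter, which is its only non-linear ingredient,
plays no role. The theorem then follows in one line from the identity
$\sum_\mu\|M_\mu X\|^2=\|X\|^2$ satisfied by the Kraus operators.

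The least-squares formula is assembled from known ideas. With the multiple
held fixed, it is the Procrustes formula for the Bures distance~\cite{bjl},
a matrix form of Uhlmann's theorem~\cite{uhlmann76,uhlmann11}. Freeing the
multiple replaces the distance between two unit vectors by the sine of their
angle, a device also used for geometric measures of
entanglement~\cite{carrington}, and $\sqrt{1-F}$ is known as the sine
distance~\cite{rastegin}. None of these results is assumed below. Our
contribution is the resulting proof of Rouchon's theorem, which we have not
seen elsewhere.

Section~\ref{sec:kraus} fixes the notation and proves the least-squares
formula. Sections~\ref{sec:standard} and~\ref{sec:coarse} deduce the two
theorems of~\cite{rouchon}, for perfect and for coarse-grained detection.
Section~\ref{sec:conclusion} covers feedback and compares the argument with
the one based on monotonicity.

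\section{Kraus maps, fidelity and least squares}\label{sec:kraus}

A density matrix is a positive semi-definite matrix in $\CC^{n\times n}$ with
trace one. We fix a Kraus map
$$
\KK(\rho)=\sum_{\mu=1}^m M_\mu\rho M_\mu^\dag,
\qquad M_\mu\in\CC^{n\times n},
\qquad \sum_{\mu=1}^m M_\mu^\dag M_\mu=I.
$$
For a matrix $X$ of any size, $\|X\|^2=\tr{X^\dag X}$ is the sum of the
squared moduli of its entries. The condition on the $M_\mu$ gives, for every
$X\in\CC^{n\times n}$,
\begin{equation}\label{eq:conserve}
\sum_{\mu=1}^m\|M_\mu X\|^2=\|X\|^2 .
\end{equation}
The fidelity of two density matrices is defined, as in~\cite{rouchon}, by
$$
F(\sigma,\rho)=\trr{\sqrt{\sqrt\sigma\rho\sqrt\sigma}}.
$$

We use two facts of linear algebra~\cite{horn}. The first is the singular
value decomposition of a square matrix, or equivalently its polar
decomposition. The second is that $XY$ and $YX$ have the same non-zero
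eigenvalues, with multiplicities, whenever both products are defined.

\begin{lem}\label{lem:ls}
Let $\rho$ and $\sigma$ be density matrices. If $A,B\in\CC^{n\times N}$
satisfy $AA^\dag=a\rho$ and $BB^\dag=b\sigma$ with $a,b\geq0$, then
\begin{equation}\label{eq:ls}
\|A-B\|^2\geq a\,\big(1-F(\sigma,\rho)\big).
\end{equation}
Equality holds for some such pair $(A,B)$ with $N=n$ and $a=1$. We call it an
\emph{optimal pair} for $(\rho,\sigma)$.
\end{lem}

\begin{proof}
Write $F=F(\sigma,\rho)$. By the second fact, the three matrices
$$
(B^\dag A)(B^\dag A)^\dag=a\,B^\dag\rho B,\qquad
ab\,\rho\sigma,\qquad
ab\,\sqrt\sigma\rho\sqrt\sigma
$$
have the same non-zero eigenvalues. So the singular values $s_j$ of
$B^\dag A$ add up to $\sqrt{abF}$. Writing
$B^\dag A=\sum_j s_ju_jv_j^\dag$ with unit vectors $u_j,v_j$, we get
$\text{Re}\,\tr{B^\dag A}\leq\sqrt{abF}$, with equality if $B^\dag A$ is
positive semi-definite. Hence
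\begin{align*}
\|A-B\|^2&=a+b-2\,\text{Re}\,\tr{B^\dag A}\\
&\geq a+b-2\sqrt{abF}=a(1-F)+\big(\sqrt b-\sqrt{aF}\big)^2,
\end{align*}
which proves~\eqref{eq:ls}. For equality, write $\sqrt\sigma\sqrt\rho=UH$
with $U$ unitary and $H\geq0$, and take $A=\sqrt\rho$ and
$B=\sqrt F\sqrt\sigma\,U$. Then $B^\dag A=\sqrt F\,H\geq0$, $a=1$ and $b=F$.
\end{proof}

The useful feature of~\eqref{eq:ls} is that $b$ is absent from its right-hand
side. The equality case also shows that $F\leq1$, so the processes below are
bounded.

\section{The standard case}\label{sec:standard}

For a density matrix $\rho$, define the probability
$p_\mu(\rho)=\tr{M_\mu\rho M_\mu^\dag}$ and the density matrix
$\MM_\mu(\rho)$ by
\begin{equation}\label{eq:jump}
M_\mu\rho M_\mu^\dag=p_\mu(\rho)\,\MM_\mu(\rho).
\end{equation}
If $p_\mu(\rho)=0$, the left-hand side vanishes and we let $\MM_\mu(\rho)$ be
an arbitrary prescribed density matrix. This includes the convention
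of~\cite{rouchon}, and~\eqref{eq:jump} holds in all cases. The true state
$\rho_k$ and the filter $\hat\rho_k$ start from any two density matrices and
obey
\begin{equation}\label{eq:chain}
\rho_{k+1}=\MM_{\mu_k}(\rho_k),\qquad
\hat\rho_{k+1}=\MM_{\mu_k}(\hat\rho_k),
\end{equation}
where, given the past, $\mu_k=\mu$ with probability $p_\mu(\rho_k)$.

\begin{thm}[Rouchon~\cite{rouchon}]\label{thm:standard}
Along the Markov chain~\eqref{eq:chain}, fidelity is a sub-martingale:
$$
\EE{F(\hat\rho_{k+1},\rho_{k+1})\mid\hat\rho_k,\rho_k}
\geq F(\hat\rho_k,\rho_k).
$$
\end{thm}

The idea is that an optimal pair at time $k$, multiplied by $M_\mu$, is an
admissible pair in lemma~\ref{lem:ls} at time $k+1$.

\begin{proof}
Fix the values $\rho_k=\rho$ and $\hat\rho_k=\sigma$, and let $(A,B)$ be an
optimal pair for $(\rho,\sigma)$. By~\eqref{eq:jump},
$(M_\mu A)(M_\mu A)^\dag=p_\mu(\rho)\MM_\mu(\rho)$, and
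$(M_\mu B)(M_\mu B)^\dag$ is a non-negative multiple of $\MM_\mu(\sigma)$.
So~\eqref{eq:conserve} and~\eqref{eq:ls} give
$$
1-F(\sigma,\rho)=\sum_{\mu=1}^m\|M_\mu A-M_\mu B\|^2
\geq\sum_{\mu=1}^m p_\mu(\rho)
\Big(1-F\big(\MM_\mu(\sigma),\MM_\mu(\rho)\big)\Big).
$$
The last sum is the conditional expectation of
$1-F(\hat\rho_{k+1},\rho_{k+1})$.
\end{proof}

\section{The coarse-grained case}\label{sec:coarse}

Now let $\PP_1,\ldots,\PP_r$ be a partition of $\{1,\ldots,m\}$, and suppose
that the detector reports only the class $\PP_\nu$ that contains $\mu$. Define
the probability $\tilde p_\nu(\rho)$ and the density matrix
$\tilde\MM_\nu(\rho)$ by
\begin{equation}\label{eq:jump:coarse}
\sum_{\mu\in\PP_\nu}M_\mu\rho M_\mu^\dag
=\tilde p_\nu(\rho)\,\tilde\MM_\nu(\rho),
\end{equation}
with the same freedom as above when $\tilde p_\nu(\rho)=0$. The state and the
filter obey
\begin{equation}\label{eq:chain:coarse}
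\rho_{k+1}=\tilde\MM_{\nu_k}(\rho_k),\qquad
\hat\rho_{k+1}=\tilde\MM_{\nu_k}(\hat\rho_k),
\end{equation}
where, given the past, $\nu_k=\nu$ with probability $\tilde p_\nu(\rho_k)$.

\begin{thm}[Rouchon~\cite{rouchon}]\label{thm:coarse}
For every partition, fidelity is a sub-martingale along the Markov
chain~\eqref{eq:chain:coarse}:
$$
\EE{F(\hat\rho_{k+1},\rho_{k+1})\mid\hat\rho_k,\rho_k}
\geq F(\hat\rho_k,\rho_k).
$$
\end{thm}

\begin{proof}
Fix $\rho_k=\rho$, $\hat\rho_k=\sigma$ and an optimal pair $(A,B)$ for
$(\rho,\sigma)$. Place the matrices belonging to one class side by side, in
increasing order of $\mu$:
$$
A_\nu=\big[\,M_\mu A\,\big]_{\mu\in\PP_\nu},\qquad
B_\nu=\big[\,M_\mu B\,\big]_{\mu\in\PP_\nu}
\qquad\text{in }\CC^{n\times n|\PP_\nu|}.
$$
By~\eqref{eq:jump:coarse},
$A_\nu A_\nu^\dag=\tilde p_\nu(\rho)\tilde\MM_\nu(\rho)$, and
$B_\nu B_\nu^\dag$ is a non-negative multiple of $\tilde\MM_\nu(\sigma)$.
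Squared norms add over blocks, so~\eqref{eq:conserve} and~\eqref{eq:ls} give
$$
1-F(\sigma,\rho)=\sum_{\nu=1}^r\|A_\nu-B_\nu\|^2
\geq\sum_{\nu=1}^r\tilde p_\nu(\rho)
\Big(1-F\big(\tilde\MM_\nu(\sigma),\tilde\MM_\nu(\rho)\big)\Big).
$$
The last sum is the conditional expectation of
$1-F(\hat\rho_{k+1},\rho_{k+1})$.
\end{proof}

Theorem~\ref{thm:standard} is the case of the partition into singletons, and
it was not used here. Lemma~\ref{lem:ls} and the proof just given therefore
make up the whole argument.

\section{Concluding remarks}\label{sec:conclusion}

Each proof involves a single time step, with the past held fixed. It applies
unchanged when the Kraus operators at step $k$ are chosen as functions of $k$
and of the past, the expectation being then conditioned on that past. This
covers the time-varying and feedback versions stated in~\cite{rouchon}.

For $r=1$, theorem~\ref{thm:coarse} is the monotonicity
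$F(\KK(\sigma),\KK(\rho))\geq F(\sigma,\rho)$. The alternative proof mentioned
in the introduction goes in the opposite direction, by a standard argument.
One applies monotonicity to the channel
$\rho\mapsto\bigoplus_\nu\tilde p_\nu(\rho)\tilde\MM_\nu(\rho)$, which records
the outcome in a larger space. With
$F_\nu=F(\tilde\MM_\nu(\sigma),\tilde\MM_\nu(\rho))$, this gives
$$
\sqrt{F(\sigma,\rho)}
\leq\sum_\nu\sqrt{\tilde p_\nu(\sigma)\,\tilde p_\nu(\rho)\,F_\nu}
\leq\Big(\sum_\nu\tilde p_\nu(\rho)\,F_\nu\Big)^{1/2}.
$$
Written out from the definition of $F$, that proof has four stages. It
establishes a variational formula for fidelity. It derives monotonicity, for
instance by a dilation~\cite[theorem~9.6]{nielsen} or by Choi's operator
inequality~\cite{uhlmann11}. It introduces the recording channel and computes
the fidelity of its block-diagonal outputs. Finally, it removes the unwanted
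probabilities $\tilde p_\nu(\sigma)$ by the Cauchy--Schwarz inequality.

The present proof keeps the first stage and adds one completed square to it.
After that, identity~\eqref{eq:conserve} replaces the other three. The
probabilities $\tilde p_\nu(\sigma)$ enter only the constant $b$ of
lemma~\ref{lem:ls}, on which the bound does not depend. For the same reason,
outcomes to which the filter assigns probability zero need no separate
treatment.

\begin{thebibliography}{99}

\bibitem{amr}
H.~Amini, M.~Mirrahimi and P.~Rouchon.
On stability of continuous-time quantum-filters.
arXiv:1103.2706, 2011.

\bibitem{apr}
H.~Amini, C.~Pellegrini and P.~Rouchon.
Stability of continuous-time quantum filters with measurement imperfections.
arXiv:1312.0418, 2013.

\bibitem{abbp}
N.~H. Amini, T.~Benoist, M.~Bompais and C.~Pellegrini.
Asymptotic stability and ergodic properties of quantum trajectories under
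imperfect measurement.
arXiv:2512.05770, 2025.

\bibitem{belavkin}
V.~P. Belavkin.
Quantum stochastic calculus and quantum nonlinear filtering.
\emph{J. Multivariate Anal.}, 42:171--201, 1992.

\bibitem{bjl}
R.~Bhatia, T.~Jain and Y.~Lim.
On the Bures--Wasserstein distance between positive definite matrices.
arXiv:1712.01504, 2017.

\bibitem{carrington}
M.~E. Carrington, R.~Kobes, G.~Kunstatter, D.~Ostapchuk and G.~Passante.
Geometric measures of entanglement and the Schmidt decomposition.
\emph{J. Phys. A}, 43:315302, 2010.

\bibitem{diosi}
L.~Di\'osi, T.~Konrad, A.~Scherer and J.~Audretsch.
Coupled Ito equations of continuous quantum state measurement and estimation.
\emph{J. Phys. A}, 39:L575, 2006.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}, second edition.
Cambridge University Press, 2013.

\bibitem{review}
W.~Liang, J.~Zhang, G.~Guo and D.~Dong.
Measurement-based feedback of open quantum systems: a control-theoretic review
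and tutorial.
arXiv:2609.06111, 2026.

\bibitem{nielsen}
M.~A. Nielsen and I.~L. Chuang.
\emph{Quantum Computation and Quantum Information}.
Cambridge University Press, 2000.

\bibitem{rastegin}
A.~E. Rastegin.
Sine distance for quantum states.
arXiv:quant-ph/0602112, 2006.

\bibitem{rouchon}
P.~Rouchon.
Fidelity is a sub-martingale for discrete-time quantum filters.
\emph{IEEE Trans. Automat. Control}, 56:2743--2747, 2011. arXiv:1005.3119.

\bibitem{somaraju}
A.~Somaraju, I.~Dotsenko, C.~Sayrin and P.~Rouchon.
Design and stability of discrete-time quantum filters with measurement
imperfections.
arXiv:1109.5344, 2011.

\bibitem{uhlmann76}
A.~Uhlmann.
The ``transition probability'' in the state space of a $*$-algebra.
\emph{Rep. Math. Phys.}, 9:273--279, 1976.

\bibitem{uhlmann11}
A.~Uhlmann.
Transition probability (fidelity) and its relatives.
arXiv:1106.0979, 2011.

\end{thebibliography}

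\end{document}
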